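\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\underline{\mathrm{tr}}}
\newcommand{\g}{\mathbf g}
\newcommand{\w}{\mathsf w}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}

\title{Structured random matrices with prescribed cyclic cumulants:\\ The existence problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernard and Hruza described a class of structured random matrices by the scaled cumulants of loops of entries, the local free cumulants, and asked which functions can play this role. We answer this question for continuous data, with the axioms written in cumulant form. A sequence of functions occurs if and only if the non-commutative law it defines has matrix approximations. Equivalently, it is at each order a uniform limit of the local free cumulants of polynomials in one GUE matrix and diagonal projections. If the cumulants of several disjoint loops are prescribed as well, exactly one further condition appears, the positivity of an explicit quadratic form. The cumulants of three or more loops are subject only to their obvious symmetries. For constant data, this solves the moment problem of higher order free probability for one Hermitian matrix. We also show that positivity of the law does not suffice, and that existence is undecidable for smooth data of order at most four, while continuous data of order at most three with a strictly positive variance profile always occur.
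\end{abstract}

\tableofcontents

\section{Introduction and general statements}\label{sec1}

In many problems involving large random matrices, the law of the matrix is out of reach. What one knows, or postulates, is the leading behaviour of the joint cumulants of its entries. This is the case for the coherences of the quantum symmetric simple exclusion process (QSSEP) \cite{BJ,HB}, and for the matrix elements of an observable in the full eigenstate thermalization hypothesis (ETH) \cite{FK,PFK}. In both examples the matrix is structured: the cumulant of a loop $M_{i_1i_2},\dots,M_{i_ni_1}$ behaves as $N^{1-n}g_n(i_1/N,\dots,i_n/N)$, with a function $g_n$ that is not constant.

Bernard and Hruza \cite{BH} turned this description into four axioms, the last of which they later strengthened \cite{BH2}. They named the $g_n$ local free cumulants and showed that these determine the spectrum of every subblock. They left open the question of which sequences $g_n$ come from a probability measure on matrices \cite[Sec.~1.1]{BH}. Without an answer, a sequence obtained from an ansatz or a formal computation is not known to describe any random matrix. In this paper we answer the question for both versions of the axioms, and also when the cumulants of any number of loops are prescribed.

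Earlier work mostly goes from an ensemble to its cumulants. Gaussian matrices with a variance profile were related to freeness over the diagonal in \cite{Sh}, and cyclic cumulants of operator matrices were studied in \cite{NSS1}. For unitarily invariant matrices, the cumulants of several loops are the higher order free cumulants of \cite{CMSS}. Ensembles invariant under block-diagonal unitaries are analysed in \cite{VFP,IV}, and position-dependent cumulants of several loops are the data of the multi-trace ETH of \cite{ADT}. In the opposite direction, constant $g_n$ are realized by Haar rotated matrices whenever they are the free cumulants of a measure, and matrix potentials are fitted perturbatively to ETH data in \cite{JKMS}. We know of no earlier necessary and sufficient condition for general structured data, or for the higher order data.

Our construction starts from the linear functional which has exactly the prescribed cumulants. It need not be positive. For piecewise constant data it is determined, up to any given degree, by the joint moments of finitely many traces. These moments are asymptotically Gaussian, and the moments of a non-degenerate Gaussian lie in the interior of the set of all moments. The functional can therefore be matched exactly by a probability measure. Non-linear functions of a GUE matrix then carry us from piecewise constant data to general data.

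The remainder of Section \ref{sec1} states the results, and Section \ref{sec2} proves them. Section \ref{sec3} applies them to perturbations of Wigner matrices and to unitarily invariant matrices, and settles a second question from \cite{BH}.

We write $C_n$ for classical joint cumulants, $\ntr$ for the normalized trace, $\#\sigma$ for the number of cycles of a permutation, and $x_i=i/N$. The letter $W$ denotes a GUE matrix, with $\E[W_{ij}W_{kl}]=\delta_{il}\delta_{jk}/N$.

\subsection{Axioms and local free cumulants}

Throughout, $K$ is a power of two. Cut $(0,1]$ into the intervals $((a-1)/K,a/K]$. The indices $i$ with $x_i$ in the $a$-th interval form the $a$-th \emph{block}, with diagonal projection $p_a$. A function on $(0,1]^n$ is \emph{$K$-step} if it is constant on the products of these intervals, and $E_K$ denotes averaging over these products.

A \emph{kernel} is a uniform limit of step functions. Every function continuous on $[0,1]^n$ is a kernel. A \emph{loop kernel} is a kernel which is invariant under cyclic rotation of its arguments and is complex conjugated when their order is reversed. A \emph{family} is a sequence $g=(g_n)_{n\ge1}$ of loop kernels, where $g_n$ has $n$ arguments. The family of $W$ is denoted by $\w$, so $\w_2=1$ and $\w_n=0$ otherwise.

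An \emph{ensemble} is a sequence of random Hermitian $N\times N$ matrices $M$, defined for all large $N$, with all moments finite. A list of entries $M_{i_1j_1},\dots,M_{i_nj_n}$ is an oriented graph $G$ with $n$ edges. Let $c$ be its number of connected components, and put
\[
C(G)=C_n[M_{i_1j_1},\dots,M_{i_nj_n}],\qquad
\Sigma(G)=\{\sigma\in S_n:\ j_a=i_{\sigma(a)}\text{ for all }a\}.
\]
The elements of $\Sigma(G)$ are the decompositions of $G$ into circuits. If $\Sigma(G)$ is not empty, then by Euler's theorem the least value of $\#\sigma$ on it is $c$. For an $n$-cycle $\sigma$, write $g_\sigma=g_n(x_{i_1},x_{i_{\sigma(1)}},x_{i_{\sigma^2(1)}},\dots)$.

\begin{definition}
An ensemble \emph{realizes} the family $g$ if the following hold, uniformly in the indices for each $n$.
\begin{enumerate}
\item[(i)] The law of $M$ is invariant under conjugation by diagonal unitary matrices.
\item[(ii--iii)] If $c=1$, then $N^{n-1}C(G)=\sum_{\sigma\in\Sigma(G),\,\#\sigma=1}g_\sigma+o(1)$.
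\item[(iv)] If $c\ge2$, then $C(G)=O(N^{c-1-n})$.
\end{enumerate}
It \emph{strongly realizes} $g$ if, in addition,
\begin{enumerate}
\item[(iv$^+$)] $C(G)=O(N^{2-c-n})$.
\end{enumerate}
\end{definition}

These are the axioms of \cite{BH} in cumulant form, and (iv$^+$) is the strengthened axiom of \cite{BH2}. By (i), $C(G)=0$ when $\Sigma(G)$ is empty. Axiom (iv) gains a factor $1/N$ over the size of the product of the cumulants of the components. In (ii--iii), continuity at coinciding indices is understood with one term for each Eulerian circuit. This counting is needed already for Haar rotated matrices, where $N^{n-1}C_n[M_{11},\dots,M_{11}]\to(n-1)!\,\kappa_n$.

\subsection{Existence at first order}

Let $\cB_d$ be the real Banach space of lists $f=(f_1,\dots,f_d)$ of loop kernels, with the sup norm. We also use $\|f\|_2^2=\sum_n\int|f_n|^2$. For a Hermitian matrix $A$ of size $N$ and a family $g$, define the real numbers
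\begin{align}
T_f(A)&=\sum_{n\le d}\ \sum_{i_1,\dots,i_n}f_n(x_{i_1},\dots,x_{i_n})\,A_{i_1i_2}\cdots A_{i_ni_1},\label{eq:T}\\
\tau_g(f)&=\sum_{n\le d}\ \sum_{\pi\in NC(n)}\int f_n(\vec x)\,g_\pi(\vec x)\,\delta_{\pi^*}(\vec x)\,d\vec x .\label{eq:tau}
\end{align}
As in \cite{BH}, $g_\pi$ is the product of the $g_{|B|}(\vec x_B)$ over the parts $B$ of the non-crossing partition $\pi$. The factor $\delta_{\pi^*}$ equates the variables in each part of the Kreweras complement: it sets $x_{a+1}=x_b$ whenever $b$ is the cyclic successor of $a$ in its part of $\pi$. Thus $\tau_g$ is the joint law, with the diagonal matrices, of a formal variable whose operator-valued free cumulants are the $g_n$.

Let $V_{K,d}\subset\cB_d$ be the finite-dimensional subspace of $K$-step lists. The vector $T(A)\in V_{K,d}^*$, given by $f\mapsto T_f(A)$, records the traces $\tr(p_{a_1}A\cdots p_{a_n}A)$ with $n\le d$. Let $\cM_{K,d}$ be the closure of the set of all $T(A)/N$, where $A$ is Hermitian and its size $N$ is a multiple of $K$.

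\begin{definition}
A family $g$ is \emph{matricial} if $\tau_g|_{V_{K,d}}\in\cM_{K,d}$ for all $K$ and $d$.
\end{definition}

This says that $\tau_g$ has microstates in the sense of Voiculescu \cite{Vo}, with no norm cutoff. For bounded laws it is the property of Connes embeddability. The condition concerns only approximate values of normalized traces of deterministic matrices. The first theorem upgrades it to pointwise control of all the cumulants of the entries.

\begin{theorem}\label{thm:first}
For a family $g$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some ensemble realizes $g$.
\item[(b)] The family $g$ is matricial.
\item[(c)] For every $d$ and $\eta>0$, there are $K$ and a self-adjoint polynomial in $W,p_1,\dots,p_K$ whose first $d$ local free cumulants are uniformly within $\eta$ of $g_1,\dots,g_d$.
\end{enumerate}
Given any sequence $\omega_N\to\infty$, the ensemble in (a) can be chosen with $C(G)=O(\omega_NN^{2-c-n})$.
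\end{theorem}

It was proposed in \cite{BH} to explore the possible $g_n$ by applying non-linear operations to known ensembles. By (c), one GUE matrix and diagonal matrices already generate a dense subset.

\subsection{Cumulants of several loops}

A \emph{hierarchy} $\g$ is a collection of kernels $g_{n_1,\dots,n_r}(\vec x_1;\dots;\vec x_r)$, $r\ge1$, in $r$ groups of variables. These kernels are invariant under rotating a group and under permuting the groups together with their sizes. They are conjugated when all groups are reversed. The kernels with $r=1$ form a family, denoted by $g$. For any $\sigma\in S_n$, let $g_\sigma$ be the kernel with $r=\#\sigma$, evaluated at the $x_{i_a}$ read along the cycles of $\sigma$. Put
\begin{equation}\label{eq:model}
C^\g(G)=\sum_{\sigma\in\Sigma(G)}N^{2-\#\sigma-n}\,g_\sigma .
\end{equation}
An ensemble \emph{realizes} $\g$ if it satisfies (i) and, uniformly in the indices for each $n$,
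\begin{equation}\label{eq:realize}
C(G)=C^\g(G)+o(N^{2-c-n}).
\end{equation}
It then strongly realizes $g$, and $g_{n_1,\dots,n_r}$ is its scaled cumulant of $r$ disjoint loops.

For $u\in\cB_d$, define the quadratic forms
\begin{align}
\cA_g(u)&=\sum\frac{nm}{k}\int u_n(z_1,\vec x_1,\dots,z_k,\vec x_k)\,\overline{u_m(z_1,\vec y_1,\dots,z_k,\vec y_k)}\,\prod_{l=1}^kg(z_l,\vec x_l,z_{l+1},\vec y_l^{\,\rm rev}),\label{eq:A}\\
\cQ_\g(u)&=\cA_g(u)+\sum_{n,m}\int g_{n,m}(\vec x;\vec y)\,u_n(\vec x)\,u_m(\vec y).\label{eq:Q}
\end{align}
The sum in \eqref{eq:A} is over $k\ge1$ and over the lengths, possibly zero, of the lists $\vec x_l$ and $\vec y_l$. These lengths determine $n$, $m$ and the order of each factor $g$. All variables are integrated, $z_{k+1}=z_1$, and ``rev'' reverses a list. Each term describes two loops which meet at the points $z_1,\dots,z_k$. For instance, if only $u_2$ is non-zero,
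\begin{equation}\label{eq:A2}
\cA_g(u)=2\int u_2(x,y)^2g_2(x,y)^2+4\int u_2(z,x)\,u_2(z,y)\,g_4(z,x,z,y).
\end{equation}
We write $\cQ_\g\ge0$ if $\cQ_\g$ is non-negative on every $\cB_d$. The following is the central theorem of the paper.

\begin{theorem}\label{thm:all}
A hierarchy $\g$ is realized by some ensemble if and only if $g$ is matricial and $\cQ_\g\ge0$. In particular, its kernels with three or more loops are arbitrary.
\end{theorem}

The same method settles the existence problem for the strengthened axioms.

\begin{theorem}\label{thm:strong}
\begin{enumerate}
\item[(a)] A family $g$ is strongly realizable if and only if it is matricial and $\cQ_\g\ge0$ for some choice of bounded measurable functions $g_{n,m}$ with the symmetries of two-loop kernels.
\item[(b)] If $g$ is matricial, then $g+s\w$ is strongly realizable for every $s>0$.
\item[(c)] There is a continuous family which is realizable but not strongly realizable.
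\end{enumerate}
\end{theorem}

Thus (iv$^+$), which only mentions disjoint loops, constrains the $g_n$ themselves, and the factor $\omega_N$ in Theorem \ref{thm:first} cannot be removed. The constraint disappears after adding an arbitrarily small positive constant to $g_2$.

\subsection{No effective list of conditions}

In the classical moment problem, existence is equivalent to a list of positivity conditions. One might hope to replace matriciality by such a list. This fails already at order four. Let $\chi_K(x)=\exp(-1/\sin^2\pi Kx)$, extended by zero at the multiples of $1/K$. For $K$-step loop kernels $b_n$, the functions
\begin{equation}\label{eq:smooth}
g_n(\vec x)=b_n(\vec x)\,\chi_K(x_1)\cdots\chi_K(x_n)
\end{equation}
are smooth loop kernels.

\begin{theorem}\label{thm:undec}
\begin{enumerate}
\item[(a)] There is a smooth family $g$, with $\|g_n\|_\infty\le R^n$ for some $R$, such that $\tau_g$ is the joint law of $L^\infty[0,1]$ and a bounded self-adjoint operator in a tracial von Neumann algebra, and yet no realizable family begins with $g_1,\dots,g_4$.
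\item[(b)] Take as input $K$ and $K$-step loop kernels $b_1,\dots,b_4$ with values in $\mathbb Q+i\mathbb Q$. The set of inputs for which no realizable family begins with the four functions \eqref{eq:smooth} is not recursively enumerable. The same holds for strongly realizable families.
\end{enumerate}
\end{theorem}

In particular, existence is undecidable, and it is not characterized by any list of conditions whose violation an algorithm can detect. The source of this obstruction is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}, whose consequences for moments of matrices were drawn in \cite{GH}. Order four is the threshold: by Proposition \ref{prop:free}, all continuous loop kernels $g_1,g_2,g_3$ with $\min g_2>0$ begin a strongly realizable family.

\section{Proofs}\label{sec2}

We first record some elementary facts.
\begin{itemize}
\item Direct sums of matrices are taken block by block. Then $T(A\oplus A')=T(A)+T(A')$, so $\cM_{K,d}$ is convex.
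\item The number $\tau_g(f)$ is continuous in the kernels for the sup norm. Hence matriciality passes to limits which are uniform at each order.
\item For $f$ of degree $n$, $\tau_g(f)$ equals $\int f_ng_n$ plus terms involving only $g_1,\dots,g_{n-1}$. Hence
\begin{equation}\label{eq:homeo}
(g_1,\dots,g_d)\mapsto\tau_g|_{V_{K,d}}\quad\text{is a homeomorphism from }V_{K,d}\text{ onto }V_{K,d}^*.
\end{equation}
\item If $M$ (strongly) realizes $g$ and $\chi\ge0$ is continuous, viewed as a diagonal matrix, then $\chi^{1/2}M\chi^{1/2}$ (strongly) realizes the family $g_n(\vec x)\prod_a\chi(x_a)$.
\item Any form $\sum_n\lambda_n\|E_{K_n}u_n\|_2^2$ can be the last term of \eqref{eq:Q}. Take $g_{n,m}=0$ for $n\ne m$, and $g_{n,n}=\lambda_n\sum_e\bar e\otimes\bar e$, where $e$ runs through an orthonormal basis of the real space of $K_n$-step loop kernels of order $n$.
\item By the Cauchy--Schwarz inequality, for $u\in\cB_d$,
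\begin{equation}\label{eq:lip}
|\cA_g(u)-\cA_{g'}(u)|\le R\,\max_{n\le2d}\|g_n-g'_n\|_\infty\,\|u\|_2^2,
\end{equation}
where $R$ depends only on $d$ and on a bound for these kernels. Taking $g'=0$ shows that $\cA_g$ is bounded for $\|\cdot\|_2$ on $\cB_d$.
\end{itemize}

\subsection{Cumulants of traces}

A \emph{formal ensemble} is a sequence of unital linear functionals on the polynomials in the entries $M_{ij}$. No positivity is required. Its cumulants are defined by the usual moment--cumulant relation. It realizes $\g$ if \eqref{eq:realize} holds and $C(G)=0$ whenever $\Sigma(G)$ is empty. Let $\LL^\g$ be the formal ensemble whose cumulants are exactly \eqref{eq:model}. The reversal symmetry of $\g$ makes $\LL^\g$ real on real-valued polynomials.

As in \cite{BH}, the terms of \eqref{eq:tau} are rooted bipartite plane trees. Each black vertex carries an integration variable. Each white vertex carries the kernel $g$ evaluated at its neighbours. The function $f_n$ reads the black corners around the tree. Define $Jf\in\cB_d$ by requiring
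\[
\frac{d}{dt}\Big|_{t=0}\tau_{g+th}(f)=\sum_n\int h_n\,(Jf)_n\qquad\text{for all families }h.
\]
In other words, $(Jf)_n$ is a sum over the trees with one marked white vertex of degree $n$. The weight of that vertex is omitted, the variables of its neighbours are not integrated, and the result is averaged over their cyclic rotations. The map $J$ is the identity plus a map which lowers the degree. If $g$ is $K$-step, $J$ is therefore a bijection of $V_{K,d}$.

Let $T_u^\circ$ be the sum \eqref{eq:T} restricted to distinct indices $i_1,\dots,i_n$.

\begin{lemma}\label{lem:trace}
If a formal ensemble realizes $\g$, then
\[
N^{-1}\E\,T_f\to\tau_g(f),\qquad \Var T_f\to\cQ_\g(Jf),\qquad \Var T_u^\circ\to\cQ_\g(u),
\]
and the joint cumulants of order $r\ge3$ of the $T_f$ tend to zero. The first limit also holds for any ensemble which realizes $g$. For an ensemble which strongly realizes $g$,
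\begin{equation}\label{eq:varstrong}
\Var T^\circ_u=\cA_g(u)+\sum_{n,m}\sum_{i,j}u_n(x_i)\,u_m(x_j)\,C(G_{i,j})+o(1),
\end{equation}
where $G_{i,j}$ consists of two loops $i$ and $j$ with $n+m$ distinct indices.
\end{lemma}

\begin{proof}
\emph{Power counting.} We follow the expansion in partitioned permutations of \cite{CMSS}. Take $r$ loop kernels of total order $n$, and let $f$ be their tensor product. Let $\gamma\in S_n$ be the permutation whose $r$ cycles are the corresponding loops. The formula for cumulants of products \cite{LS} gives the joint cumulant of the $r$ traces as
\begin{equation}\label{eq:LS}
\sum_{i_1,\dots,i_n}f(x_{i_1},\dots,x_{i_n})\sum_{\pi:\ \pi\vee\gamma=1_n}\ \prod_{B\in\pi}C(G_B),
\end{equation}
where $G_B$ has the edges $(i_a,i_{\gamma(a)})$, $a\in B$.

Replace $C$ by $C^\g$. We get a sum over pairs $(\pi,\sigma)$, where $\sigma\in S_n$ preserves each part of $\pi$, and the indices satisfy $i\circ\sigma=i\circ\gamma$. This leaves one free index for each cycle of $\gamma\sigma^{-1}$. The term $(\pi,\sigma)$ is thus a convergent Riemann sum times $N^e$, with
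\[
e=2|\pi|-\#\sigma-n+\#(\gamma\sigma^{-1}).
\]
Consider the bipartite map with $n$ edges whose white vertices, black vertices and faces are the cycles of $\sigma$, $\gamma\sigma^{-1}$ and $\gamma$. If it has $t$ components, Euler's formula gives $\#\sigma+\#(\gamma\sigma^{-1})+r-n\le2t$, with equality exactly when all components are planar. The partition $\pi$ must connect these components, so $\#\sigma-|\pi|\ge t-1$. Together these inequalities give $e\le2-r$.

Let $\mathbf 1$ be the hierarchy whose kernels all equal one. Since the least value of $\#\sigma$ on $\Sigma(G)$ is $c$, the error in \eqref{eq:realize} is $o(1)\,C^{\mathbf 1}(G)$. By the same counting, it changes \eqref{eq:LS} by $o(N^{2-r})$. This proves the claim for $r\ge3$.

For $r=1$, the equality $e=1$ means that the map is a plane tree and that the parts of $\pi$ are the cycles of $\sigma$. These terms give \eqref{eq:tau}. Under axiom (iv) alone, a disconnected $G_B$ has cumulant $O(N^{-1})$ times the product of $C^{\mathbf 1}$ over its components. The terms containing such a factor are bounded by $O(N^{-1})$ times terms with a finer partition $\pi$. They contribute $O(1)$, so the limit is the same.

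\emph{The variance.} For $r=2$ there are two kinds of terms with $e=0$. If $t=2$, the map is a pair of trees, and $\pi$ joins one white vertex of each. By the definition of $J$, these terms add up to $\sum\int g_{n,m}\,(Jf)_n\otimes(Jf)_m$.

If $t=1$, the parts of $\pi$ are the cycles of $\sigma$, and the map is connected and planar, with two rooted faces. It has a unique cycle, which separates the faces. Let $z_1,\dots,z_k$ be the black vertices of this cycle. Consider the white vertex between $z_l$ and $z_{l+1}$. Let $\vec x_l$ and $\vec y_l$ be its other neighbours on the first and second sides, listed from $z_l$ to $z_{l+1}$. Its weight is $g(z_l,\vec x_l,z_{l+1},\vec y_l^{\,\rm rev})$.

Erase the second side, merge the $k$ white vertices of the cycle into one marked vertex, and replace each resulting double edge by a single edge. This leaves a plane tree with the same black corners as the first face. Its marked vertex has the neighbours $z_1,\vec x_1,\dots,z_k,\vec x_k$. In the same way, the second side gives a tree whose marked vertex has the neighbours $z_1,\vec y_1,\dots,z_k,\vec y_k$ in reverse order.

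Conversely, the map is recovered from two rooted marked trees, a set of $k$ neighbours of each marked vertex, and one of the $k$ bijections between these sets which reverse the cyclic order. Let $n$ and $m$ be the degrees of the marked vertices. Choose also which of the $k$ matched pairs is called $z_1$. These choices amount to a starting neighbour at each marked vertex ($nm$ possibilities) and the lengths of the lists $\vec x_l,\vec y_l$. Dividing by $k$ and summing over the trees gives $\cA_g(Jf)$.

For $T_u^\circ$, the maps in which a face visits a black vertex twice are excluded, and the other terms change by $O(1/N)$. The remaining trees are the stars centred at the marked vertex. So $Jf$ is replaced by $u$.

Finally, assume only that $g$ is strongly realized, so that $C(G)=O(1)\,C^{\mathbf 1}(G)$. In $\Var T_u^\circ$, the terms of \eqref{eq:LS} in which all $G_B$ are connected still give $\cA_g(u)+o(1)$. The other terms are bounded by those of pairs with $|\pi|<\#\sigma$. The only such pair which survives is $\sigma=\gamma$, $\pi=1_n$. This proves \eqref{eq:varstrong}.
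\end{proof}

\subsection{Exact realization of step data}\label{sec:exact}

Fix $K$ and $d$, and write $V=V_{K,d}$. Call $\mu\in V^*$ \emph{attainable} if it has a neighbourhood which, for all large $N$, consists of vectors $T(A)/N$ with $A$ Hermitian of size $N$.

\begin{lemma}\label{lem:attain}
Attainable points are dense in $\cM_{K,d}$.
\end{lemma}

\begin{proof}
In $T_f$, the coefficient of a loop monomial with $n$ distinct indices is $nf_n$. So for $0\ne f\in V$, the polynomial $T_f$ is not constant on Hermitian matrices of size $Kd$. Hence the ranges of the differentials of $T$ at finitely many such matrices span $V^*$, and $T$ is a submersion at their direct sum. There is therefore a multiple $m$ of $K$ such that the values of $T$ in size $m$ cover a ball, with centre $b$ and radius $\rho>0$.

Let $A$ have size $m'$, a multiple of $K$, and let $0<\theta<1$. Take the direct sum of $\lfloor\theta N/m\rfloor$ copies of a variable matrix of size $m$ and $\lfloor(1-\theta)N/m'\rfloor$ copies of $A$. It uses at most $\lfloor N/K\rfloor$ indices in each block, so it can be padded with zeros to size $N$. The resulting vectors $T/N$ cover a ball whose radius tends to $\theta\rho/m$ and whose centre tends to $\theta b/m+(1-\theta)T(A)/m'$. This last point is attainable. Now let $\theta\to0$.
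\end{proof}

\begin{proposition}\label{prop:exact}
Let $\g$ be a $K$-step hierarchy. Assume that $\tau_g|_V$ is attainable and that $\cQ_\g$ is positive definite on $V$. Then for all large $N$ there is a random Hermitian matrix, with compactly supported law invariant under conjugation by block-diagonal unitaries, such that $C(G)=C^\g(G)$ for all graphs with at most $d$ edges.
\end{proposition}

\begin{proof}
Write $\LL=\LL^\g$. By Lemma \ref{lem:trace}, $\LL T/N\to\tau_g|_V$. Moreover, the moments under $\LL$ of $T-\LL T$ converge to those of a centred Gaussian vector in $V^*$ with covariance $f\mapsto\cQ_\g(Jf)$. This Gaussian is non-degenerate, since $J$ is a bijection of $V$.

Choose coordinates on $V^*$, and consider the convex hull of the vectors of monomials $(v^\alpha)_{1\le|\alpha|\le d}$, $v\in V^*$. The Gaussian moment vector lies in its interior. Otherwise, a separating hyperplane would give a non-constant, non-negative polynomial with Gaussian mean zero. The moment vector is then in the interior of the convex hull of finitely many of these vectors. So for large $N$ there is a random vector $Z$, with values in a finite set independent of $N$, whose moments up to order $d$ are those of $T-\LL T$ under $\LL$.

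By attainability, for large $N$ each value of $\LL T+Z$ equals $T(A)$ for some matrix $A$ of size $N$. This defines a random matrix $A$ with finitely many values. Put $M=UAU^*$, where $U$ is independent of $A$ and Haar distributed on the block-diagonal unitary group.

The functional $\LL$ is invariant under this group. Indeed, by \eqref{eq:model}, the $n$-th cumulant of $\tr(MQ)$ under $\LL$ is a polynomial in traces of words in the test matrix $Q$ and the $p_a$. Let $P$ be a polynomial of degree at most $d$ in the entries, and let $\widetilde P$ be its group average. By the first fundamental theorem of invariant theory \cite{LP}, $\widetilde P$ is a linear combination of products of traces $\tr(p_{a_1}M\cdots p_{a_n}M)$ of total degree at most $d$. It is thus a polynomial of degree at most $d$ in $T$, and
\[
\E P(M)=\E\widetilde P(A)=\LL\widetilde P=\LL P .\qedhere
\]
\end{proof}

We pass to all orders by \emph{gluing}. Suppose that, for each $d$, Proposition \ref{prop:exact} applies at order $d$ to a step hierarchy $\g^{(d)}$, for $N\ge N_d$. Take $N_d$ strictly increasing, and use the $d$-th matrix for $N_d\le N<N_{d+1}$. If each kernel of $\g^{(d)}$ converges uniformly to that of $\g$, this ensemble realizes $\g$, because $\#\sigma\ge c$ in \eqref{eq:model}.

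\begin{corollary}\label{cor:step}
Fix $K$. Let $g$ be a $K$-step family with $\tau_g|_{V_{K,d}}\in\cM_{K,d}$ for all $d$. Then every $K$-step hierarchy extending $g$, with $\cQ_\g\ge0$ on all the spaces $V_{K,d}$, is realized by an ensemble invariant under block-diagonal unitaries. Such hierarchies exist, so $g$ is strongly realizable.
\end{corollary}

\begin{proof}
Given $d$, add a small positive multiple of $\|E_Ku\|_2^2$ to the two-loop term. The form becomes positive definite on $V_{K,d}$. By Lemma \ref{lem:attain} and \eqref{eq:homeo}, an arbitrarily small change of $g_1,\dots,g_d$ makes $\tau_g|_{V_{K,d}}$ attainable, and it preserves positive definiteness. Now glue.

For the last claim, choose $\lambda_1,\lambda_2,\dots$ successively so that $\cA_g(u)+\sum_n\lambda_n\|E_Ku_n\|_2^2$ is positive definite on each $V_{K,d}$. By the Schur complement criterion, any sufficiently large $\lambda_d$ works at step $d$.
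\end{proof}

\subsection{Non-linear functions of a GUE matrix}

Averaging the kernels over blocks is not the same as restricting the law $\tau_g$ to step functions. So $E_Kg$ is not obviously matricial when $g$ is. We shall absorb the difference $E_Kg-g$ into a nearly Gaussian matrix.

Let $F=(F_0,\dots,F_D)$, where $F_k$ is a kernel in $k+1$ variables which is conjugated by reversal. Define
\[
F(W)_{ij}=\delta_{ij}F_0(x_i)+\sum_{k=1}^D\ \sum_{l_1,\dots,l_{k-1}}F_k(x_i,x_{l_1},\dots,x_{l_{k-1}},x_j)\,W_{il_1}W_{l_1l_2}\cdots W_{l_{k-1}j}.
\]
This is a Hermitian matrix satisfying (i). The $K$-step choices of $F$ give exactly the self-adjoint polynomials in $W,p_1,\dots,p_K$.

\begin{lemma}\label{lem:gue}
\begin{enumerate}
\item[(a)] The ensemble $F(W)$ realizes a hierarchy, whose kernels are continuous polynomial functions of $F$ for the sup norm. They are $K$-step, or continuous, when $F$ is. We denote its family by $h^F$.
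\item[(b)] For $d\ge2$ and $s>0$, every $h\in\cB_d$ close enough to $s\w$ equals $(h^F_1,\dots,h^F_d)$ for some $F$. If $h$ is continuous, $F$ can be taken continuous.
\item[(c)] If $g$ is matricial, so is $g+h^F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Wick's theorem, a cumulant of $n$ entries of $F(W)$ is a sum over their degrees and over the pairings of the letters $W$ which connect all $n$ entries. A pairing with $q$ pairs identifies the indices along strands. There are $n$ open strands, which join each $j_a$ to some $i_{\sigma(a)}$ and so define a permutation $\sigma$. There are also $\ell$ closed strands, each with a free index. The pairing contributes only if $\sigma\in\Sigma(G)$. It then gives $N^{\ell-q}$ times a Riemann sum, over the closed strands, of a product of $n$ kernels $F_k$. This sum converges uniformly in the external indices.

Close each entry into a vertex by joining $j_a$ to $i_a$. We get a connected ribbon graph with $n$ vertices, $q$ edges and $\ell+\#\sigma$ faces. Hence $\ell-q\le2-\#\sigma-n$, with equality for planar graphs. This is \eqref{eq:realize}, where the kernel attached to $\sigma$ is the sum of the integrals given by the planar pairings which induce $\sigma$. Relabelling and reflecting the graphs gives the required symmetries. The other properties are visible from this finite sum.

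(b) For $v\in\cB_d$, put $F_{n-1}=\w_n+\bar v_n/n$ for $1\le n\le d$, so that $F(W)=W$ when $v=0$. By (a), $v\mapsto(h^F_1,\dots,h^F_d)$ is a smooth map from $\cB_d$ to itself.

Its derivative at $0$ comes from pairings in which one entry carries $\bar v_{k+1}$ and has $k$ letters, while the other $n-1$ entries are single letters. Connectedness forces each single letter to be paired with a letter of the special entry. So $n\le k+1$. If $n=k+1$, then for each position of the special entry exactly one pairing induces the cycle $(1\,2\cdots n)$. In the first position it contributes
\[
\tfrac1n\,\bar v_n(x_1,x_n,\dots,x_2)=\tfrac1n\,v_n(x_1,\dots,x_n),
\]
and the other positions give the same value. The $n$-th component of the derivative is therefore $v_n$ plus a bounded linear function of $v_{n+1},\dots,v_d$. This operator is invertible.

The inverse function theorem, applied in $\cB_d$ or in its subspace of continuous lists, proves the claim for $s=1$. Multiplying $F$ by $\sqrt s$ multiplies $h_n^F$ by $s^{n/2}$, which gives the general case.

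(c) By (a) and passage to the limit, we may assume that $F$ is a step function. It suffices to check membership in $\cM_{K,d}$ for $K$ so large that $F$ is $K$-step. Let $N$ be a multiple of $K$. The coordinates of $T(A+F(W))$ are linear combinations of traces of words in $A$, $W$ and the $p_a$, with at most $d$ letters $A$. The genus expansion of the average over $W$ gives
\begin{equation}\label{eq:genus}
N^{-1}\E_W\,T(A+F(W))=P\big(T(A)/N,\,N^{-2}\big),
\end{equation}
where $P$ is a polynomial map independent of $A$ and $N$.

Extend $g$ by zero to a hierarchy $\g$, and apply $\LL^\g$ to \eqref{eq:genus} in the variable $A$. Under $\LL^\g\otimes\E_W$ the cumulants of $A$ and $F(W)$ add. So by Lemma \ref{lem:trace} the left side tends to $\tau_{g+h^F}$. By the same lemma the right side tends to $P(\tau_g,0)$, since the cumulants of $T/N$ of order at least two tend to zero.

Now take matrices $A$ with $T(A)/N\to\tau_g$. By taking direct sums we may assume that $N\to\infty$. The right side of \eqref{eq:genus} tends to $P(\tau_g,0)=\tau_{g+h^F}$. The left side stays in the closed convex set $\cM_{K,d}$.
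\end{proof}

\begin{lemma}\label{lem:approx}
Let $g$ be matricial, and fix $d$ and $\eta>0$. For all large $K$ there is a $K$-step family $g'$ such that $\|g'_n-g_n\|_\infty<\eta$ for $n\le d$ and $\tau_{g'}|_{V_{K,d}}$ is attainable.
\end{lemma}

\begin{proof}
Attainability at one order implies it at lower orders, so we may assume $d\ge2$. Put $s=\eta/3$. For large $K$, Lemma \ref{lem:gue}(b) gives $F$ with $h^F=s\w+E_Kg-g$ up to order $d$. Then the step family $E_Kg+s\w$ agrees up to order $d$ with $g+h^F$, which is matricial by Lemma \ref{lem:gue}(c). Its law therefore lies in $\cM_{K,d}$. Perturb it using Lemma \ref{lem:attain} and \eqref{eq:homeo}.
\end{proof}

\subsection{Existence at first order}\label{sec:first}

We prove Theorem \ref{thm:first}.

\emph{(a) implies (b).} When $K$ divides $N$, the vector $\E\,T(M)/N$ lies in the closed convex set $\cM_{K,d}$. It converges to $\tau_g$ by Lemma \ref{lem:trace}.

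\emph{(b) implies (a).} We may assume $\omega_N=o(N)$. For each $d$, take $g'$ from Lemma \ref{lem:approx} with $\eta=1/d$. Extend it to a hierarchy $\g^{(d)}$ with two-loop term $\lambda\|E_Ku\|_2^2$ and with zero kernels for three or more loops. For large $\lambda$, the form $\cQ$ is positive definite on $V_{K,d}$, so Proposition \ref{prop:exact} applies.

Glue these ensembles, with $N_d$ so large that the two-loop kernels of $\g^{(d)}$ of total order at most $d$ are bounded by $\omega_N$ for all $N\ge N_d$. For fixed $n$, the permutations with two cycles then contribute $O(\omega_NN^{-n})$ to \eqref{eq:model}, and those with more cycles contribute nothing. This gives (ii--iii), (iv) and the last assertion of the theorem.

\emph{(c) implies (b).} Each $h^F$ is realizable, hence matricial, and matriciality passes to the limit.

\emph{(b) implies (c).} Take $g'$ from Lemma \ref{lem:approx}, with $K\ge2$. Then $\tau_{g'}|_{V_{K,d}}=T(A)/m$ for a matrix $A$ whose size $m$ is a multiple of $K$. By asymptotic freeness \cite{Vo1}, $(W,p_1,\dots,p_K)$ converges in law to a semicircular variable and a free partition of unity into projections of trace $1/K$. These generate the von Neumann algebra of the group $\mathbb Z*(\mathbb Z/K\mathbb Z)$, which is a II$_1$ factor.

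This factor contains a unital copy of $M_m(\mathbb C)$ whose block projections are the $p_a$. By Kaplansky's density theorem, $A$ is a bounded strong limit of self-adjoint polynomials in the generators. For the corresponding $K$-step functions $F$, Lemma \ref{lem:trace} gives $\tau_{h^F}\to\tau_{g'}$ on $V_{K,d}$. By \eqref{eq:homeo}, $h_n^F\to g'_n$ uniformly for $n\le d$. \qed

\subsection{Cumulants of several loops}

Proposition \ref{prop:exact} needs strict positivity of $\cQ$. A small GUE component provides it, with a margin which does not depend on $K$.

\begin{lemma}\label{lem:coercive}
Let $g$ be matricial and $s>0$. For $u\in\cB_d$,
\begin{equation}\label{eq:super}
\cA_{g+s\w}(u)\ge\cA_g(u)+\sum_nn\,s^n\|u_n\|_2^2 .
\end{equation}
For every $d$ and $\varepsilon>0$, there are $K$ and $\lambda$ such that $\cA_g(u)+\lambda\|E_Ku\|_2^2\ge-\varepsilon\|u\|_2^2$ on $\cB_d$.
\end{lemma}

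\begin{proof}
Take $g'$ from Lemma \ref{lem:approx} at order $2d$, and extend it as in Section \ref{sec:first}. Let $M$ be given by Proposition \ref{prop:exact} at order $2d$. The variance of $T_u^\circ(M)$ involves only cumulants of order at most $2d$. So Lemma \ref{lem:trace} gives, for all $u\in\cB_d$,
\[
0\le\lim\Var T_u^\circ(M)=\cA_{g'}(u)+\lambda\|E_Ku\|_2^2 .
\]
With \eqref{eq:lip}, this proves the second claim.

Let $Y=\sqrt s\,W$ be independent of $M$. By (i), the product of a non-empty proper subset of the entries of a loop with distinct indices has mean zero. Hence, up to additive constants, the conditional expectations of $T_u^\circ(M+Y)$ given $M$ and given $Y$ are $T_u^\circ(M)$ and $T_u^\circ(Y)$. Centred functions of $M$ are orthogonal to centred functions of $Y$, so
\[
\Var T_u^\circ(M+Y)\ge\Var T_u^\circ(M)+\Var T_u^\circ(Y).
\]
In the limit the terms $\lambda\|E_Ku\|_2^2$ cancel, leaving $\cA_{g'+s\w}(u)\ge\cA_{g'}(u)+\cA_{s\w}(u)$. By \eqref{eq:A}, $\cA_{s\w}(u)=\sum_nns^n\|u_n\|_2^2$. Let $g'\to g$, using \eqref{eq:lip}.
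\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
If an ensemble realizes $\g$, then $g$ is matricial by Theorem \ref{thm:first}, and $\cQ_\g(u)=\lim\Var T_u^\circ\ge0$.

Conversely, fix $d$ and put $s=1/d$. The family $g+s\w$ is matricial by Lemma \ref{lem:gue}(c). Apply Lemma \ref{lem:approx} to it at order $2d$, with tolerance $\eta\le1/d$, to get a $K$-step family $g'$. Complete $g'$ to a hierarchy $\g^{(d)}$ by the kernels $E_Kg_{n_1,\dots,n_r}$, $r\ge2$. We take $K$ so large that those of total order at most $d$ are within $1/d$ of the original ones.

For $u\in V_{K,d}$, averaging does not change the last term of \eqref{eq:Q}. Hence \eqref{eq:lip} and \eqref{eq:super} give
\[
\cQ_{\g^{(d)}}(u)\ge\cQ_\g(u)+(s^d-R\eta)\|u\|_2^2 ,
\]
where $R$ does not depend on $K$ or $\eta$. Choose $\eta<s^d/R$. Then Proposition \ref{prop:exact} applies to $\g^{(d)}$ at order $d$, and gluing gives an ensemble which realizes $\g$.
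\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
(a) Suppose that $g$ is strongly realized. It is matricial by Theorem \ref{thm:first}. Regard $N^{n+m}C(G_{i,j})$ as a function constant on the cells of side $1/N$, and set it to zero where two indices coincide. By (iv$^+$) these functions are bounded uniformly in $N$. Along a subsequence they converge weak-$*$, for all $n$ and $m$, to bounded functions $g_{n,m}$ with the required symmetries. Then \eqref{eq:varstrong} gives $\cQ_\g\ge0$.

For the converse, repeat the proof of Theorem \ref{thm:all} with zero kernels for $r\ge3$. The averages $E_Kg_{n,m}$ need not converge uniformly. They are bounded by $\|g_{n,m}\|_\infty$, which is all that (ii--iii) and (iv$^+$) require.

(b) Write $\cA=\cA_{g+s\w}$, and let $\mathcal H_d$ be the completion of $\cB_d$ for $\|\cdot\|_2$. Call a form coercive if it dominates a positive multiple of $\|u\|_2^2$. We choose $\lambda_n$ and $K_n$ inductively so that
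\[
\cA(u)+\sum_{n\le d}\lambda_n\|E_{K_n}u_n\|_2^2
\]
is coercive on $\mathcal H_d$ for each $d$. Theorem \ref{thm:all} then gives the claim.

Suppose this is done below $d$. On $\mathcal H_d$, put $Q(u)=\cA(u)+\sum_{n<d}\lambda_n\|E_{K_n}u_n\|_2^2$. By the two parts of Lemma \ref{lem:coercive}, $Q$ is the sum of a bounded coercive form and a bounded form of finite rank. So $Q$ is lower semicontinuous along weakly convergent sequences. Also, $\liminf Q(u^k)>0$ for any unit vectors $u^k$ which tend weakly to zero.

If no choice of $\lambda_d$ and $K_d$ works, there are unit vectors $u^k$ with
\[
Q(u^k)+k\,\|E_{2^k}u^k_d\|_2^2\le1/k .
\]
Pass to a subsequence with weak limit $u$. Since $Q$ is bounded, $E_{2^k}u^k_d\to0$. Hence $E_Ku_d=0$ for every $K$, and $u_d=0$. Semicontinuity gives $Q(u)\le0$, so $u=0$ by the induction hypothesis. Then $\liminf Q(u^k)>0$, a contradiction.

(c) Let $\kappa_n$ be the free cumulants of $\frac12(\delta_{-1}+\delta_1)$, so that $\kappa_2=1$ and $\kappa_4=-1$. For $k\ge1$, put $\ell_k=2^{-k}$ and $I_k=(\ell_k,2\ell_k]$. Let $0\le\psi_k\le1$ be continuous, zero outside $I_k$, and equal to one on a subinterval $I'_k$ with dyadic endpoints and length $\frac34\ell_k$. Define
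\[
g_n(\vec x)=\kappa_n\sum_{k\ge1}k^n\ell_k\,\psi_k(x_1)\cdots\psi_k(x_n).
\]
The series converges uniformly, so $g_n$ is continuous.

By Corollary \ref{cor:step} with $K=1$, some ensemble realizes the constants $\kappa_n$. Place a copy of it on the indices with $x_i\in I_k$, multiply it by $k\ell_k$, and multiply on both sides by $\psi_k^{1/2}$. This realizes the $k$-th term, because $(k\ell_k)^n\ell_k^{1-n}=k^n\ell_k$. Independent copies realize the partial sums. So $g$ is matricial, and hence realizable.

Now let $u_2$ be the indicator of $I'_k\times I'_k$, with all other $u_n$ zero. By \eqref{eq:A2},
\[
\cA_g(u)=2k^4\ell_k^2|I'_k|^2-4k^4\ell_k|I'_k|^3=-k^4\ell_k^2|I'_k|^2 .
\]
The last term of \eqref{eq:Q} is at most $\|g_{2,2}\|_\infty\,\ell_k^2|I'_k|^2$. So $\cQ_\g\ge0$ would force $\|g_{2,2}\|_\infty\ge k^4$ for all $k$. By (a), $g$ is not strongly realizable.
\end{proof}

\subsection{No effective list of conditions}

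We prove Theorem \ref{thm:undec}. Let $\cF_m$ be the closure of the set of Gram matrices $(\ntr\,U_aU_b^*)_{a,b\le m}$ of unitary matrices of any size. It is compact and convex.

Take $K\ge m+2$, and name $m+2$ of the blocks $1,\dots,m,\alpha,\beta$. Given unitaries $U_1,\dots,U_m$, let $X(U)$ be the self-adjoint $K\times K$ block matrix with
\[
X_{\alpha a}=U_a,\quad X_{a\alpha}=U_a^*,\quad X_{a\beta}=X_{\beta a}=1\qquad(1\le a\le m),
\]
and with all other blocks zero. The non-zero blocks form a bipartite graph. A closed walk of length at most four in this graph either retraces its steps or goes round a square $\alpha,a,\beta,b$. The product of the blocks along it has normalized trace $1$ in the first case, and $\ntr\,U_aU_b^*$ in the second.

So the law of $X(U)$ in $V^*_{K,4}$ is an explicit affine function $\mu(\Gamma)$ of the Gram matrix $\Gamma$. The same formula defines $\mu(\Gamma)$ for every Hermitian $\Gamma$ with unit diagonal. Let $b_1,\dots,b_4$ correspond to $\mu(\Gamma)$ under \eqref{eq:homeo}, and let $g_1^\Gamma,\dots,g_4^\Gamma$ be given by \eqref{eq:smooth}. If $\Gamma$ has entries in $\mathbb Q+i\mathbb Q$, so do the $b_n$, and they can be computed from $\Gamma$.

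\begin{lemma}\label{lem:gram}
If $\Gamma\in\cF_m$, then $g_1^\Gamma,\dots,g_4^\Gamma$ begin a strongly realizable smooth family. If $\Gamma\notin\cF_m$, they begin no realizable family.
\end{lemma}

\begin{proof}
Let $\Gamma\in\cF_m$, and take unitaries whose Gram matrices converge to $\Gamma$. The matrices $X(U)$ are uniformly bounded. Along a subsequence, the normalized traces of all words in $X(U)$ and the $p_a$ converge. By \eqref{eq:homeo}, the limit is the law of a $K$-step family extending $b_1,\dots,b_4$. Corollary \ref{cor:step} realizes it strongly. Multiply this ensemble on both sides by $\chi_K^{1/2}$.

Conversely, suppose that $M$ realizes a family beginning with $g_1^\Gamma,\dots,g_4^\Gamma$. Multiply $M$ on both sides by $\max(\chi_K,t)^{-1/2}$, apply Theorem \ref{thm:first}, and let $t\downarrow0$. Dominated convergence in \eqref{eq:tau} gives $\mu(\Gamma)\in\cM_{K,4}$.

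So there are matrices $A$ with $T(A)/N\to\mu(\Gamma)$. For each edge $ab$ of the graph, $\ntr\,(A_{ab}A_{ab}^*-1)^2\to0$. We have $(y-1)^4\le(y^2-1)^2$ for $y\ge0$. Hence a unitary polar factor $O_{ab}$ of $A_{ab}$ satisfies $\ntr\,|A_{ab}-O_{ab}|^4\to0$. By H\"older's inequality, the Gram matrix of the unitaries $O_{\alpha a}O_{a\beta}$ tends to $\Gamma$. Thus $\Gamma\in\cF_m$.
\end{proof}

\paragraph{Proof of (a).}
Kirchberg \cite{Ki} showed that the Connes embedding problem has a positive answer if and only if every Gram matrix of $m$ unitaries in a tracial von Neumann algebra lies in $\cF_m$, for all $m$; see \cite{DJ}. The answer is negative \cite{JNVWY}. So there are unitaries in a tracial von Neumann algebra $\mathcal N$ with Gram matrix $\Gamma\notin\cF_m$.

Form $X=X(U)\in M_K(\mathcal N)$, and let $b$ be the $K$-step family given by its law through \eqref{eq:homeo}. The $b_n$ are the kernels of the $\mathbb C^K$-valued free cumulants of $X$. By M\"obius inversion they are exponentially bounded.

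Place $X$ in the free product of $M_K(\mathcal N)$ and $L^\infty[0,1]$ amalgamated over $\mathbb C^K$. By \cite{NSS2}, the $L^\infty[0,1]$-valued free cumulants of $X$ are its $\mathbb C^K$-valued ones, with $E_K$ applied to each argument. The joint law of $X$ and $L^\infty[0,1]$ is therefore $\tau_b$. The joint law for $\chi_K^{1/2}X\chi_K^{1/2}$ is then $\tau_g$, with $g$ given by \eqref{eq:smooth}. Lemma \ref{lem:gram} completes the proof. \qed

\paragraph{Proof of (b).}
We use the theorem of \cite{JNVWY} in the following form; see \cite[Sec.~3]{GH}. There is an algorithm which assigns to each Turing machine finitely many rational numbers $\rho_{va,v'a'}$ with the following property. Consider the supremum of
\begin{equation}\label{eq:game}
\sum\rho_{va,v'a'}\,\ntr(e_{va}e_{v'a'}^*)
\end{equation}
over projections $e_{va}$ in matrix algebras, with $\sum_ae_{va}=1$ for each $v$. It equals $1$ if the machine halts, and is at most $1/2$ otherwise.

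We express this through unitaries, by a device like that of \cite{MR}. Take unitary variables $U_0$, $U_{va}$ and $U'_{va}$, with $m$ of them in total, and put $e_{va}=(U_0-U_{va})/2$. Require that
\[
U'_{va}=U_0+(i-1)e_{va},\qquad\sum_ae_{va}=U_0,
\]
and that \eqref{eq:game} equals $1$. A linear relation holds exactly when its squared $L^2$ norm vanishes. So these requirements are rational linear equations on the real and imaginary parts of the Gram matrix. Let $\mathcal Z$ be the set of their Hermitian solutions with unit diagonal and entries of modulus at most one. It is compact and semialgebraic.

If the machine halts, take $U_0=1$ and nearly optimal projections. Compactness shows that $\mathcal Z$ meets $\cF_m$.

Conversely, a point of $\mathcal Z\cap\cF_m$ is the Gram matrix of unitaries in a tracial ultraproduct of matrix algebras. After multiplying them on the right by $U_0^*$, we may assume $U_0=1$. Then $e_{va}$ is normal. Its spectrum lies on both circles $|1-2\lambda|=1$ and $|1+(i-1)\lambda|=1$, which meet only at $0$ and $1$. So the $e_{va}$ are projections. Each partition of unity $(e_{va})_a$ lifts to the matrix algebras. Hence the supremum is at least $1$, and the machine halts.

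Suppose that the set of inputs in (b) were recursively enumerable. By Lemma \ref{lem:gram}, we could enumerate the rational matrices $\Gamma\notin\cF_m$, uniformly in $m$. Measure distances by the largest modulus of an entry. The set $\cF_m$ contains every matrix obtained from the identity by inserting $z$ and $\bar z$, $|z|\le1$, at one pair of off-diagonal positions: use random phases and convexity. Averaging over the pairs, it contains the ball of radius $m^{-2}$ about the identity.

By convexity, if $\Gamma\notin\cF_m$ and $t>0$, the open ball with centre $\Gamma+t(\Gamma-1)$ and radius $tm^{-2}$ misses $\cF_m$. These balls, for rational $\Gamma$ and $t$, cover the complement of $\cF_m$. Indeed, given $\Gamma_0\notin\cF_m$, take $t$ small and $\Gamma$ close to $(\Gamma_0+t1)/(1+t)$.

By Tarski's theorem, we can decide whether finitely many of these balls cover $\mathcal Z$. By compactness, this happens at some stage of the enumeration if and only if the machine does not halt. The non-halting machines would thus be recursively enumerable, which is false. \qed

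\section{Applications}\label{sec3}

\subsection{Perturbations of Wigner matrices}

Near a Wigner matrix, any finite number of local free cumulants are free parameters. In particular they satisfy no identities beyond their symmetries. For constant data, a result of this kind goes back to Bercovici and Voiculescu \cite{BV}.

\begin{proposition}\label{prop:free}
Let $d\ge3$ and $s>0$. There is $\eta>0$ such that all continuous loop kernels $g_1,\dots,g_d$ with $g_2\ge2s$ and $\|g_n\|_\infty<\eta$ for $3\le n\le d$ begin a strongly realizable continuous family. For $d=3$, no bound on $g_3$ is needed.
\end{proposition}

\begin{proof}
Hierarchies add under sums of independent matrices. By Lemma \ref{lem:gue}(b), some $F(W)$ has the initial kernels $(0,s,g_3,\dots,g_d)$. A Gaussian matrix, with $F=(F_0,F_1)$, has $h_1=F_0$, $h_2=|F_1|^2$ and no other kernels. An independent one supplies $g_1$ and $g_2-s$.

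Now let $d=3$. Take $F_2(x,l,y)=\psi(l)\phi(x,y)$ and all other $F_k$ zero. Here $\psi$ is real, $\phi(y,x)=\overline{\phi(x,y)}$, and both are continuous. The connected pairings are rings, and exactly one of them induces a given $n$-cycle. So
\[
h_n^F(\vec x)=\Big(\int\psi^n\Big)\,\phi(x_1,x_2)\cdots\phi(x_n,x_1).
\]
We can have $\int\psi^3=1$ with $\int\psi^2$ as small as we wish.

The complex span of the functions $\phi(x,y)\phi(y,z)\phi(z,x)$ is a unital algebra closed under conjugation. Differentiating at $\phi=1$ shows that it contains $\phi(x,y)+\phi(y,z)+\phi(z,x)$ for every continuous $\phi$. It therefore separates triples up to rotation. Apply the Stone--Weierstrass theorem, take real parts of the coefficients, and absorb them into $\phi$. We get
\[
g_3(x,y,z)=\sum_j\phi_j(x,y)\phi_j(y,z)\phi_j(z,x)+\tilde g_3(x,y,z),
\]
with a finite sum and $\|\tilde g_3\|_\infty<\eta$.

Realize the terms of the sum by independent matrices as above, with $\int\psi^2$ so small that their total contribution to $g_2$ is at most $s$. Realize $(0,s,\tilde g_3)$ by Lemma \ref{lem:gue}(b). A Gaussian matrix supplies what remains of $g_1$ and $g_2$.
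\end{proof}

\subsection{Unitarily invariant matrices}

In \cite{CMSS}, an ensemble has a limit distribution of all orders if all the quantities $N^{r-2}C_r[\tr M^{n_1},\dots,\tr M^{n_r}]$ converge. Its higher order free cumulants $\kappa_{n_1,\dots,n_r}$ are defined by writing these limits as the sums over the pairs $(\pi,\sigma)$ with $e=2-r$ in the proof of Lemma \ref{lem:trace}, with constant kernels. We can now say which numbers occur.

\begin{corollary}
Real numbers $\kappa_{n_1,\dots,n_r}$, symmetric in their indices, are the higher order free cumulants of a unitarily invariant Hermitian ensemble if and only if the $\kappa_n$ are the free cumulants of a probability measure on $\mathbb R$ with all moments finite, and the infinite matrix
\begin{equation}\label{eq:scalar}
\bigg(\kappa_{n,m}+\sum_{k\ge1}\frac{nm}k\sum_{\substack{n_1+\dots+n_k=n\\ m_1+\dots+m_k=m}}\ \prod_{l=1}^k\kappa_{n_l+m_l}\bigg)_{n,m\ge1}
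\end{equation}
is positive semidefinite. Here the $n_l$ and $m_l$ are positive integers.
\end{corollary}

\begin{proof}
By Hamburger's theorem, the first condition says that $\tau_\kappa\in\cM_{1,d}$ for all $d$. The matrix \eqref{eq:scalar} is that of $\cQ$ on constant lists. Sufficiency follows from Corollary \ref{cor:step} with $K=1$, together with the expansion in the proof of Lemma \ref{lem:trace}. For necessity, the limiting moments lie in $\cM_{1,d}$, the limiting variance of $T_f$ is $\cQ(Jf)$, and $J$ is a bijection of $V_{1,d}$.
\end{proof}

The sum in \eqref{eq:scalar} already appears, through its generating function, in the second order $R$-transform formula of \cite{CMSS}. The first two diagonal conditions are
\[
\kappa_{1,1}+\kappa_2\ge0,\qquad\kappa_{2,2}+4\kappa_4+2\kappa_2^2\ge0 .
\]
The corollary adds that, beyond the first order, positivity of \eqref{eq:scalar} is the only constraint.

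\subsection{QSSEP and auxiliary measures}

In the stationary state of QSSEP, the functions $\varphi_n=\sum_{\pi\in NC(n)}g_\pi$ are the joint moments of auxiliary random variables $\mathbb I_x$ indexed by the position \cite{Bi}. A footnote in \cite{BH} asks whether every ensemble in the class has such a representation.

For real or self-adjoint variables and a positive state, the answer is no. The Gaussian matrix with entries $|x_i-x_j|\,W_{ij}$ strongly realizes $g_2(x,y)=(x-y)^2$, with all other $g_n$ zero. Here $\varphi_2=g_2$ vanishes on the diagonal and nowhere else. This contradicts the Cauchy--Schwarz inequality $|\varphi_2(x,y)|^2\le\varphi_2(x,x)\varphi_2(y,y)$. The representation which is available for the whole class is the approximate one of Theorem \ref{thm:first}(c).

\end{document}
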